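\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{The Cost of Cumulative Queries on Compressed Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a bound on either the relative entropy or the largest ratio between a
distribution on $n$ items and a stored approximation to it.  The
approximation then takes $Rn + o(n)$ bits, for an explicit constant $R$.
We prove that a deterministic data structure that returns its cumulative
probabilities with $t$ probes to cells of $w \geq \log n$ bits needs
$Rn + n / w^{O(t)} - 2 \log n$ bits, however the approximation is chosen.
For $w = \Theta(\log n)$ and $t$ between a constant and $(\log n)^{1/3}$,
a non-explicit data structure shows this is tight up to the constant in
the exponent.
\end{abstract}

\begin{keyword}
Data compression; succinct data structures; cell-probe lower bounds
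\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A compressed probability distribution is usually stored in order to be
queried.  An arithmetic coder asks it for cumulative probabilities, and so
does a query optimizer estimating the size of a range.  Gagie~\cite{Gag06}
showed that any distribution $P = p_1, \ldots, p_n$ can be replaced by a
distribution $Q = q_1, \ldots, q_n$, with $\max_i p_i / q_i < 4$, that
fits in $2n + o(n)$ bits and can be queried in place.  His $Q$ is given by
the depths of the leaves of an ordered tree, so it comes with cumulative
probabilities: the path to the $i$th leaf, read as a binary fraction, is
$q_1 + \cdots + q_{i-1}$.  We ask how far the $2n$ and the $o(n)$ can be
reduced, by any method, if such queries are to be fast.

We treat both of the guarantees that his data structure offers.
Logarithms are binary unless written $\ln$.  Fix one of the conditions
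\begin{align*}
\text{(R)} &\quad p_i \leq \lambda q_i \text{ for all } i,
  && \text{where } \lambda > 1, \\
\text{(E)} &\quad D(P \| Q) = \textstyle\sum_i p_i \log (p_i / q_i) \leq b,
  && \text{where } b > 0,
\end{align*}
and call $Q$ \emph{faithful} to $P$ if it holds.  Define $z \in (0,1)$ by
$z = 1/\lambda$ under (R) and by $z - 1 - \ln z = b \ln 2$ under (E), and
let
\[ R = \log \frac{1}{1 - z}\ . \]
For example, $R \approx 0.415$ when $\lambda = 4$ and $R \approx 0.155$
when $b = 2$.  Throughout, constants may depend on $\lambda$ or $b$, and
$n$ is sufficiently large.

We use the cell-probe model.  A data structure maps each $P$ to a memory
of $S$ bits, divided into cells of $w \geq \log n$ bits.  A
\emph{cumulative query} is given $i$, reads at most $t \geq 1$ cells,
deterministically and perhaps adaptively, and returns
$q_1 + \cdots + q_i$.  Computation is free.  The answers must come from
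some probability distribution $Q$ faithful to $P$, but the data structure
may choose which one.

Space alone has been studied by Tang~\cite{Tan22}, by Adler, Tang and
Polyanskiy~\cite{ATP22} and by Compton et al.~\cite{CLMQZ26}.  Makhdoumi
et al.~\cite{MHMP13} gave lossy codes from which single symbols can be
read with few probes.  The closest work is on \emph{exact} partial sums of
$n$ bits.  For these, P\u{a}tra\c{s}cu and Viola~\cite{PV10} proved that
$t$ probes require $n + n / w^{O(t)}$ bits, and
P\u{a}tra\c{s}cu~\cite{Pat08} and Yu~\cite{Yu19} gave matching data
structures.  Neither direction carries over directly.  Applying those data
structures to the rounded weights $\lfloor n p_i / 3 \rfloor + 1$ gives
$\lambda = 4$ in about $1.08n$ bits, far more than $Rn$.  The lower bound
relies on the input determining the answers, whereas here the encoder can
look for a $Q$ whose partial sums happen to be easy to compute.

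In Section~\ref{lower_section} we show that this freedom does not remove
the tradeoff: every data structure for cumulative queries has
\[ S \geq Rn + \frac{n}{w^{O(t)}} - 2 \log n\ . \]
We know of no earlier time--space lower bound for compressed
distributions.  In Section~\ref{upper_section} we show that, when
$w = \Theta(\log n)$ and $t$ lies between a constant and $(\log n)^{1/3}$,
the least possible space is in fact
\[ Rn + \frac{n}{(\log n)^{\Theta(t)}}\ . \]
We also show that individual probabilities are cheaper to support than
cumulative ones.  Our upper bounds count probes only, and we do not claim
efficient algorithms for them.

\section{A Lower Bound for Cumulative Queries}
\label{lower_section}

Our plan is to show that, if $S$ is close to $Rn$, then the partial sums
of $Q$ must fluctuate like a random walk.  We then show that such
fluctuations are expensive to report.  Fix a data structure, and call a
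memory \emph{valid} if it is stored for some $P$.  A valid memory $s$
determines a distribution $q_1(s), \ldots, q_n(s)$.  We may assume the
encoder picks the first valid memory whose distribution is faithful, which
makes it measurable.  We write $|x|$ for the sum of the entries of a
vector $x$.

The first lemma gives a vector of counts with two descriptions.  Taken
alone, the counts resemble independent draws whose variance exceeds their
mean.  Given the memory, they resemble Poisson variables with means
proportional to $Q$.  The extra variance therefore has to come from $Q$.
That nearly optimal lossy codes must imitate an optimal test channel is a
familiar principle~\cite{WO05}.  For (E) we use the tilted form of
Shtarkov's distribution studied by Yang and Barron~\cite{YB14}, and the
classical identity (see~\cite{CGHJK96})
\begin{equation}
\label{tree_identity}
\sum_{j \geq 0} \frac{(j \theta)^j}{j!} = \frac{1}{1 - z}
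\qquad \text{for } \theta = z e^{-z},\ 0 < z < 1\ ,
\end{equation}
in which $0^0 = 1$.  Under (E) we put $\beta = b \ln 2$, so that
$\theta = e^{-1-\beta}$.

\begin{lem}
\label{counts_lemma}
There is a distribution $\nu$ on the non-negative integers, depending only
on the guarantee, with mean $\mu$ and finite variance $\sigma^2 > \mu$,
for which the following holds.  There are a number
$m = \mu n + O(\sqrt{n})$, a random valid memory $\xi$ and a random vector
$K$ of $n$ non-negative integers such that, for all vectors $a$ and valid
memories $s$,
\begin{align}
\Pr[K = a] &\leq n \prod_i \nu(a_i)\ , \label{first_view} \\
\Pr[\xi = s, K = a] &\leq n\, 2^{-Rn} \prod_i
  \frac{e^{-m q_i(s)} (m q_i(s))^{a_i}}{a_i!}\ . \label{second_view}
\end{align}
\end{lem}

\begin{pf}
Under (E), let $\nu(j) = (1 - z) (j \theta)^j / j!$.  Since
$\theta \, dz / d\theta = z / (1 - z)$,
differentiating~(\ref{tree_identity}) gives $\mu = z / (1 - z)^2$ and
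$\sigma^2 = \mu (1 + z) / (1 - z)^2$.  Draw $K$ from $\nu^n$.  By
Chebyshev's inequality, some integer $m = \mu n + O(\sqrt{n})$ has
$\Pr[|K| = m] = \Omega(1/\sqrt{n}) \geq 1/n$.  Condition on this event,
which gives~(\ref{first_view}), and let $\xi$ be the memory for
$P = K/m$.  If $s$ is the memory for $a/m$, then (E) says
$\prod_i a_i^{a_i} \leq e^{\beta m} \prod_i (m q_i(s))^{a_i}$.  Hence
\[ \prod_i \nu(a_i)
= (1 - z)^n e^{-m - \beta m} \prod_i \frac{a_i^{a_i}}{a_i!}
\leq 2^{-Rn} e^{-m} \prod_i \frac{(m q_i(s))^{a_i}}{a_i!}\ , \]
which gives~(\ref{second_view}).

Under (R), let $\omega$ be the measure with a unit atom at 0 and density
$e^x$ on $(0, \infty)$.  Draw $X_1, \ldots, X_n$ independently from the
probability measure $(1 - z) e^{-x/z} \omega(dx)$.  Its mean is $z \mu$,
where $\mu = z / (1 - z)$.  Independently for each $i$, let $K_i = 0$ if
$X_i = 0$, and otherwise let $K_i - 1$ be Poisson with mean $X_i$.
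Integration shows that $K_i$ has distribution $\nu(j) = (1 - z) z^j$, with
mean $\mu$ and variance $\mu (1 + \mu)$, and that
\begin{equation}
\label{poisson_integral}
\int_{[0, y]} \Pr[K_i = j \mid X_i = x] \, \omega(dx) = \frac{y^j}{j!}\ .
\end{equation}
As before, for some integer $m = \mu n + O(\sqrt{n})$ the event
$m - 1 < |X| / z \leq m$ has probability at least $3/n$.  Condition on it,
which gives~(\ref{first_view}), and let $\xi$ be the memory for
$P = X / |X|$.  The conditional density of $X$ with respect to $\omega^n$
is at most $n 2^{-Rn} e^{-m}$.  If $\xi = s$, then (R) implies
$X_i \leq m q_i(s)$ for all $i$.  Integrating over this box
with~(\ref{poisson_integral}) gives~(\ref{second_view}).
\qed
\end{pf}

From now on let
\[ \rho = S - Rn + 2 \log n\ . \]
Summing~(\ref{second_view}) over $a$ and $s$ shows $\rho \geq \log n$.
Lemma~\ref{counts_lemma} thus has three consequences.
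\begin{itemize}
\item[(A)] $\Pr[\xi = s] \leq 2^{\rho - S}$ for every $s$.
\item[(B)] If an event concerning $K$ has probability at most $p$ under
$\nu^n$, then its true probability is at most $2^\rho p$.
\item[(C)] Suppose an event concerning $(\xi, K)$ has probability at most
$p$ whenever $\xi$ is a fixed valid memory $s$ and the $K_i$ are
independent Poisson variables with means $m q_i(s)$.  We call this the
\emph{Poisson model}.  Then its true probability is at most $2^\rho p$.
\end{itemize}

Let $F(i) = m (q_1(\xi) + \cdots + q_i(\xi)) - \mu i$, which the $i$th
query determines, and let $F(0) = 0$.  Given an integer $k$, put
\[ L = \left\lfloor \frac{n}{k + 1} \right\rfloor
\qquad \text{and} \qquad
V_j = F(jL) - F((j - 1) L) \quad \text{for } 1 \leq j \leq k\ . \]
We show next that $V = (V_1, \ldots, V_k)$ is hard to guess, even
approximately, yet changes little when the points $jL$ are shifted.

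\begin{lem}
\label{walk_lemma}
There are constants $\epsilon, \delta, c \in (0,1)$ and an integer
$L_0 \geq 1 / \delta$ such that the following hold whenever
$k \geq \log n$ and $L \geq L_0$.  Call two vectors in $\mathbb{R}^k$
\emph{close} if they differ by more than $\epsilon \sqrt{L}$ in at most
$\epsilon k$ coordinates.
\begin{itemize}
\item[(i)] For each fixed $g \in \mathbb{R}^k$, the probability that $V$
is close to $g$ is at most $2^{\rho + 1 - ck}$.
\item[(ii)] Fix an integer $h$ with $1 \leq h \leq \delta L$, and call
$j \in \{0, \ldots, k\}$ \emph{bad} if
$|F(jL + h) - F(jL)| > \epsilon \sqrt{L} / 2$.  The probability that more
than $\epsilon k / 4$ indices are bad is at most $2^{\rho + 1 - ck}$.
\end{itemize}
\end{lem}

\begin{pf}
For (i), since $\sigma^2 > \mu$ we can fix a small $\tau > 0$ with
\[ \eta = 1 - \mu \tau^2 / 2 - e^{-\sigma^2 \tau^2 / 2} > 0\ . \]
Choose $\epsilon$ with $(\tau + 2) \epsilon < \eta / 4$.  Let $N_j$ and
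$Y_j$ be the sums of $K_i$ and of $m q_i(\xi)$ over $(j - 1) L < i \leq jL$,
so $Y_j = V_j + \mu L$.  Let $u_j = g_j + \mu L$ and, for
$x \in \mathbb{R}^k$, let
\[ A(x) = \frac{1}{k} \sum_{j = 1}^k \cos \frac{\tau (N_j - x_j)}{\sqrt{L}}\ . \]
In the Poisson model $N_j$ has mean and variance $Y_j$.  As
$\cos x \geq 1 - x^2 / 2$, we have there
\[ \E A(Y) \geq 1 - \frac{\tau^2 m}{2 k L}\ . \]
Under $\nu^n$, if $\hat{\nu}$ is the characteristic function of $\nu$,
then
\[ \E A(u) \leq \big| \hat{\nu}(\tau / \sqrt{L}) \big|^L\ , \]
which tends to $e^{-\sigma^2 \tau^2 / 2}$ as $L$ grows.  Since
$n < (k + 1)(L + 1)$, the first bound exceeds the second by at least
$3 \eta / 4$ when $L_0$ and $n$ are large.

In each model $A$ is an average of $k$ independent terms in $[-1, 1]$.  By
Hoeffding's inequality it is within $\eta / 4$ of its mean except with
probability $2^{-ck}$, for a small enough $c$.  By (B) and (C), then,
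$A(Y) - A(u) \geq \eta / 4$ except with probability $2^{\rho + 1 - ck}$.
But if $V$ is close to $g$, then
$|A(Y) - A(u)| \leq (\tau + 2) \epsilon < \eta / 4$.

For (ii), let $N_j$ and $Y_j$ instead be the sums over
$jL < i \leq jL + h$, and let $a = \epsilon \sqrt{L} / 2$.  Thus $j$ is
bad when $|Y_j - \mu h| > a$.  Call $j$ \emph{noisy} if
$|N_j - \mu h| > a / 2$.  Under $\nu^n$, Chebyshev's inequality shows that
$j$ is noisy with probability at most $16 \sigma^2 \delta / \epsilon^2$.
In the Poisson model, suppose $j$ is bad and let $d = |Y_j - \mu h|$.  If
$j$ is not noisy then $|N_j - Y_j| \geq d / 2$, which has probability at
most
\[ \frac{4 Y_j}{d^2} \leq \frac{4 \mu h}{a^2} + \frac{4}{a}
\leq \frac{16 \mu \delta}{\epsilon^2} + \frac{8}{\epsilon \sqrt{L_0}}\ . \]
Choose $\delta$ small and $L_0$ large enough that these two probabilities
are at most $\epsilon / 64$ and $1/2$, respectively.

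The expected number of noisy indices is now at most $\epsilon k / 32$
under $\nu^n$.  It is at least $\epsilon k / 8$ in the Poisson model for
any memory with more than $\epsilon k / 4$ bad indices.  In either case,
by Hoeffding's inequality, the number falls on the other side of
$\epsilon k / 16$ with probability at most $2^{-ck}$, after decreasing $c$
if necessary.  The claim follows from (B) and (C).
\qed
\end{pf}

Call $L, 2L, \ldots, kL$ the \emph{grid queries} for $k$.  By
Lemma~\ref{walk_lemma}, the answers to shifted queries predict the answers
to the grid queries far better than any fixed guess can.  As the memory is
nearly uniform, the two sets of queries must read many of the same cells.
Comparing a grid with its shifts, and repeating at finer scales, is the
strategy of P\u{a}tra\c{s}cu and Viola~\cite{PV10}.
Lemma~\ref{walk_lemma} replaces their calculation of the entropy of the
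answers, whose distribution we do not know.

\begin{lem}
\label{overlap_lemma}
Suppose $k \geq \rho w^3$ and $L \geq L_0$.  For each valid memory $s$,
let $\Pi(s)$ be any set of at most $2k / w^2$ cells.  Call a cell
\emph{new} if, on memory $\xi$, it is read by a grid query and is not in
$\Pi(\xi)$.  Then the expected number of queries $i \in \{1, \ldots, n\}$
that read a new cell is $\Omega(n)$.
\end{lem}

\begin{pf}
Choose a constant $\gamma \in (0, \epsilon / 4]$ so small that at most
$2^{ck/2}$ sets $J \subseteq \{0, \ldots, k\}$ omit no more than
$\gamma k$ indices.  Fix $h$ with $1 \leq h \leq \delta L$.  We show that,
with probability at least $1/2$, more than $\gamma k$ of the queries
$h, L + h, \ldots, kL + h$ read a new cell.  Summing over $h$ then gives
at least $\gamma k \lfloor \delta L \rfloor / 2 = \Omega(n)$ queries.

The \emph{transcript} of a set of queries on a memory consists of the
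cells they read and those cells' contents.  Let $U(T)$ be the fraction of
all $2^S$ memories that agree with a transcript $T$.  Queries are
deterministic, so no memory agrees with two different transcripts of the
same set of queries.  The values of $U$ on those transcripts therefore sum
to at most 1.

A transcript $T$ of the grid queries determines $V$.  Call it \emph{heavy}
if $\xi$ produces it with probability at least $U(T) / 8$.  Then $\xi$
produces a heavy transcript with probability at least $7/8$.  By
Lemma~\ref{walk_lemma}(i), for every $g$,
\begin{equation}
\label{heavy_sum}
\sum_{T \text{ heavy},\ V(T) \text{ close to } g} U(T)
\ \leq\ 2^{\rho + 4 - ck}\ .
\end{equation}

Fix a set $J$ omitting at most $\gamma k$ indices.  A transcript $T'$ of
the queries $\{jL + h : j \in J\}$ determines a vector $g(T')$, whose
$j$th coordinate is $F(jL + h) - F((j - 1) L + h)$ if $j - 1, j \in J$,
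and 0 otherwise.  Let $\mathcal{E}_J$ be the set of valid memories for
which $T$ is heavy, $V(T)$ is close to $g(T')$, and $T$ and $T'$ have at
most $2k / w^2$ cells in common.  For each such pair of transcripts, the
fraction of memories agreeing with both is at most
$2^{2k/w} U(T) U(T')$.  Summing over $T$ with~(\ref{heavy_sum}), and then
over $T'$, we find that $\mathcal{E}_J$ contains at most a fraction
$2^{2k/w + \rho + 4 - ck}$ of all memories.  By (A),
\[ \Pr \Big[ \xi \in \bigcup_J \mathcal{E}_J \Big]
\leq 2^{2k/w + 2 \rho + 4 - ck/2} \leq \frac{1}{8}\ , \]
because $\rho \leq k / w^3$ and $w \geq \log n$ is large.  For the same
reason, the probability in Lemma~\ref{walk_lemma}(ii) is at most $1/8$.

So, with probability at least $5/8$, the transcript $T$ is heavy, at most
$\epsilon k / 4$ indices are bad and $\xi$ is in no $\mathcal{E}_J$.
Suppose that in this case at most $\gamma k$ of the shifted queries read a
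new cell, and let $J$ index the others.  Every cell common to $T$ and $T'$
is then in $\Pi(\xi)$.  Moreover, $V_j$ and $g_j(T')$ differ by at most
$\epsilon \sqrt{L}$ unless $j - 1$ or $j$ is bad or outside $J$, which
happens for at most $2 (\epsilon / 4 + \gamma) k \leq \epsilon k$
coordinates.  Thus $\xi \in \mathcal{E}_J$, a contradiction.
\qed
\end{pf}

\begin{thm}
\label{lower_theorem}
Under either guarantee there is a constant $C$ such that, for all large
$n$, every deterministic data structure that answers cumulative queries
with at most $t \geq 1$ probes to cells of $w \geq \log n$ bits uses at
least
\[ Rn + \frac{n}{w^{Ct}} - 2 \log n \]
bits of space.
\end{thm}

\begin{pf}
We must show $\rho \geq n / w^{Ct}$.  Since $\rho \geq 1$ and
$w^w \geq n$, we may assume $t \leq w$.  Let
$k_\ell = \lceil \rho \rceil w^{3 \ell}$, and let $d \geq 0$ be the number
of integers $\ell \geq 1$ with $n / (k_\ell + 1) \geq L_0$.

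For $1 \leq \ell \leq d$, apply Lemma~\ref{overlap_lemma} with
$k = k_\ell$, taking $\Pi(s)$ to be the cells read on memory $s$ by the
grid queries for $k_1, \ldots, k_{\ell - 1}$.  There are at most
$t \cdot 2 k_\ell / w^3 \leq 2 k_\ell / w^2$ of these.  No cell is new for
two values of $\ell$, so the expected total number of probes made by the
$n$ queries is $\Omega(dn)$.  Hence $d = O(t)$.  By the definition of $d$,
\[ \frac{n}{L_0} < k_{d + 1} + 1 \leq 3 \rho\, w^{3 (d + 1)}\ , \]
and the theorem follows.
\qed
\end{pf}

\section{A Data Structure for Cumulative Queries}
\label{upper_section}

To match Theorem~\ref{lower_theorem} we must reach the rate $R$ on blocks
of $w^{\Omega(t)}$ items, although a query can read only a small part of a
block's encoding.  We first find a random $Q$ that is faithful with the
right probability.  We then generate it so that each partial sum depends
on only a few cells.

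We use the word faithful for any non-negative vector satisfying (R) or
(E), even if its sum is less than 1.  Increasing an entry preserves
faithfulness.  For (E) we need the Landau distribution~\cite{Lan44}: there
is a real random variable $\Lambda$ with $\E e^{-x \Lambda} = x^x$ for all
real $x \geq 0$.  Clifford and Cosma~\cite{CC13} used the same
distribution to sketch entropy.

\begin{lem}
\label{prior_lemma}
For every large $L$ there are independent, identically distributed
$W_1, \ldots, W_L \in \{1, \ldots, L^3\}$ such that, for every
distribution $P$ on $L$ items, $(1 - 1/L) W / |W|$ is faithful to $P$ with
probability at least $2^{-RL - O(\sqrt{L})}$.
\end{lem}

\begin{pf}
It is enough to find independent, identically distributed $Y_i > 0$ such
that, with that probability, $|Y| = \Theta(L)$ and
$e^{-1/\sqrt{L}} Y / |Y|$ is faithful.  For we can then take
$W_i = \min(\lceil L Y_i \rceil, L^3)$, and on this event
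$W_i / |W| \geq Y_i / (|Y| + 1) = (1 - O(1/L)) Y_i / |Y|$.

Under (R), let the $Y_i$ be exponential with mean 1.  Then $Y / |Y|$ is
uniform on the simplex and independent of $|Y|$, which lies in
$[L/2, 2L]$ with probability at least $1/2$.  Let $z' = z e^{1/\sqrt{L}}$.
The distributions dominating $z' P$ form a copy of the simplex scaled by
$1 - z'$, so they have probability
$(1 - z')^{L - 1} \geq 2^{-RL - O(\sqrt{L})}$.

Under (E), let $\phi$ be the distribution of $\theta e^{-\Lambda}$, so
that $\int y^x \phi(dy) = (\theta x)^x$.  Give each $Y_i$ the distribution
$\pi(dy) = (1 - z) e^y \phi(dy)$, which has total mass 1
by~(\ref{tree_identity}).  We estimate the probability by a change of
measure.  For a number $m > 0$ chosen below, let $x_i = m p_i$, and let
$\kappa$ be the product of the probability measures
$(y / \theta x_i)^{x_i} \phi(dy)$, read as $\phi$ when $x_i = 0$.  Under
$\kappa$,
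\[ \E Y_i^r = \theta^r (x_i + r)^{x_i + r} / x_i^{x_i}
\qquad \text{for } r \geq -x_i\ . \]
Differentiating the logarithm at $r = 0$, for those $i$ with $x_i > 0$,
shows that
\[ \Delta = \sum_i x_i \ln (x_i / Y_i) \]
has mean $\beta m$ and variance $m$.  Let $\psi(x) = (x + 1)^{x + 1} / x^x$,
so $\max(1, ex) \leq \psi(x) \leq e (x + 1)$.  Then $Y_i$ has mean
$\theta \psi(x_i)$ and variance
$\theta^2 \psi(x_i) (\psi(x_i + 1) - \psi(x_i)) \leq 2 (x_i + 1)$.  In
particular,
\[ \theta L \leq \E |Y| \leq e^{-\beta} (m + L)\ . \]

By continuity, for any constant $C_2 > 0$ we can choose $m$ with
$\E |Y| = m - C_2 \sqrt{L}$.  For large $L$ we then have
$\theta L \leq m \leq C_0 L$, where $C_0 = 2 / (1 - e^{-\beta})$.  By
Chebyshev's inequality there is a constant $C_1$, independent of $C_2$,
such that $\Delta$ and $|Y|$ are both within $C_1 \sqrt{L}$ of their means
with $\kappa$-probability at least $1/2$.  Take $C_2 = C_0 + 2 C_1$.  On
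this event $|Y| = \Theta(L)$ and
\[ m \sum_i p_i \ln \frac{p_i |Y|}{Y_i}
= \Delta + m \ln \frac{|Y|}{m}
\leq \Delta + |Y| - m
\leq \beta m - C_0 \sqrt{L}\ . \]
This is at most $m (\beta - 1 / \sqrt{L})$, so $e^{-1/\sqrt{L}} Y / |Y|$
is faithful.  On the same event,
\[ \frac{d \pi^L}{d \kappa}
= (1 - z)^L e^{|Y| - m + \Delta - \beta m}
\geq 2^{-RL - O(\sqrt{L})}\ , \]
so the event has the required probability under $\pi^L$.
\qed
\end{pf}

The positive vectors faithful to $P$ form an orthant under (R), and their
logarithms form a halfspace under (E).  Both classes have VC dimension at
most $L + 1$.  By Sauer's lemma~\cite{Sau72}, as $P$ varies, a list of $r$
positive vectors has at most $(r + 1)^{L + 1}$ different sets of faithful
members.  Taking $L = n$, a union bound shows that $2^{Rn + O(\sqrt{n})}$
draws of $W / |W|$ can serve every $P$.  So $Rn + O(\sqrt{n})$ bits
suffice when time is unlimited and, by Theorem~\ref{lower_theorem}, coming
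within $n^{1 - \Omega(1)}$ bits of the optimum requires
$\Omega(\log n / \log w)$ probes.

To read only a few cells, we replace that unstructured list by one in
which each coordinate depends on two cells.  The method is a second-moment
argument, as used for low-density lossy codes by Martinian and
Wainwright~\cite{MW06}.  Reading two random blocks of memory is also the
basis of Dietzfelbinger and Walzer's retrieval structure~\cite{DW19}.

\begin{lem}
\label{local_lemma}
There is an absolute constant $C$ for which the following holds.  Let
$\mathcal{F}$ be a non-empty family of subsets of $(\{0,1\}^v)^N$, each of
density at least $2^{-I}$, and let $M = \lceil I / w \rceil$.  Suppose
\[ M \geq 2\ , \qquad N \leq 2^{v - 3} \qquad \text{and} \qquad
w \geq C v (1 + N / I) \log M\ . \]
Then there are $O(1 + \log |\mathcal{F}|)$ maps from $(\{0,1\}^w)^M$ to
$(\{0,1\}^v)^N$, with each output coordinate depending on at most two of
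the $M$ cells, such that every set in $\mathcal{F}$ meets the image of one
of them.
\end{lem}

\begin{pf}
Define a random map $G$ by letting each output coordinate, independently,
choose two cells uniformly with replacement and apply a uniformly random
function to their contents.  It suffices to show that the image of $G$
meets any fixed $A \in \mathcal{F}$ with probability at least $1/6$.

Let $A$ have density $2^{-I_A}$, so $I_A \leq I \leq Mw$.  Let $X$ be
uniform on $A$ and independent of the choices of cells.  For a set $J$ of
coordinates, let $f_J(x) = 2^{v |J|} \Pr[X_J = x_J]$.  For a set $T$ of
cells, let $J(T)$ be the coordinates that chose both their cells in $T$.
Put
\[ \Phi(x) = \sum_T 2^{-w |T|} f_{J(T)}(x)\ . \]

Let $Z$ be the number of inputs that $G$ maps into $A$.  Condition on the
choices of cells and on $G(0) = x \in A$.  At most $2^{w (M - |T|)}$
inputs agree with 0 in exactly the cells $T$.  The image of each equals
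$x$ on $J(T)$ and is uniform elsewhere, so it is in $A$ with probability
$2^{-I_A} f_{J(T)}(x)$.  The conditional mean of $Z$ is thus at most
$2^{wM - I_A} \Phi(x)$.  By symmetry among the inputs and Jensen's
inequality,
\[ \Pr[Z > 0] = 2^{wM - I_A} \, \E[1 / Z \mid G(0) \in A]
\geq \E[1 / \Phi(X)]\ . \]
We finish by showing that $\Phi(X) \leq 3$ with probability at least
$1/2$.

Let $c_j(x) = \Pr[X_j = x_j \mid X_1 = x_1, \ldots, X_{j-1} = x_{j-1}]$
and $\ell_j = v + \log c_j(X)$.  Then $\ell_j \leq v$,
$\sum_j \ell_j = I_A$ and $\Pr[\ell_j < -a] \leq 2^{-a}$ for $a \geq 0$.
By a union bound and Markov's inequality, with probability at least $3/4$
every $\ell_j$ is at least $-v$ and their negative parts sum to at most
$16N$.  In that case
\begin{equation}
\label{weights}
\max_j |\ell_j| \leq v \qquad \text{and} \qquad
\sum_j \ell_j^2 \leq v (I + 32 N) \leq 32 v' M w\ ,
\end{equation}
where $v' = v (1 + N / I)$.

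Fix $T$ with $u = \min(|T|, M - |T|) \geq 1$ and let $\alpha = |T| / M$,
so $u / 2 \leq M \alpha (1 - \alpha) \leq u$.  Each coordinate is in
$J(T)$ independently with probability $\alpha^2$.  Given an $X$
satisfying~(\ref{weights}), the sum $\sum_{j \in J(T)} \ell_j$ therefore
has mean at most $\alpha^2 M w \leq w |T| - wu / 2$ and variance at most
$64 v' w u$.  By Bernstein's inequality, it exceeds $w |T| - wu / 4$ with
probability at most $2^{-\Omega(wu / v')}$.

This sum controls $f_{J(T)}$, because for every fixed $J$,
\[ \E \Big[ f_J(X) \, 2^{-\sum_{j \in J} \ell_j} \Big]
= \sum_{x \in A} \Pr[X_J = x_J] \prod_{j \notin J} c_j(x) \leq 1\ . \]
To see the inequality, fix $x_J$ and sum over the other coordinates from
last to first.  By Markov's inequality, $\log f_{J(T)}(X)$ exceeds
$\sum_{j \in J(T)} \ell_j$ by more than $wu / 8$ with probability at most
$2^{-wu/8}$.

There are at most $2 M^u$ sets $T$ for each $u$, and $w \geq C v' \log M$.
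If $C$ is large, the failure probabilities of the last two paragraphs sum
to at most $1/4$ over all $T$.  So, with probability at least $1/2$, every
term of $\Phi(X)$ with $u \geq 1$ is at most $2^{-wu/8}$.  The two terms
with $u = 0$ are at most 1 each, and hence
$\Phi(X) \leq 2 + 2 \sum_{u \geq 1} M^u 2^{-wu/8} \leq 3$.
\qed
\end{pf}

It remains to generate $W$ so that each partial sum depends on few
coordinates.  We generate sums from the top of a tree downwards, as
Gilbert et al.~\cite{GGIKMS02} did for range-summable random variables.

\begin{thm}
\label{upper_theorem}
Let $\log n \leq w = O(\log n)$.  Under either guarantee there is a
constant $t_0$ such that, for all large $n$ and
$t_0 \leq t \leq (\log n)^{1/3}$, some cell-probe data structure answers
cumulative queries with at most $t$ probes and uses
$Rn + n / w^{\Omega(t)}$ bits of space.
\end{thm}

\begin{pf}
Let $B = \lceil w^{1/4} \rceil$ and $L = B^h$, where $8 \leq h \leq t$.
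Then $w^2 \leq L = n^{o(1)}$.  We first store a distribution $P$ on $L$
items.

Place the variables $W_i$ of Lemma~\ref{prior_lemma} at the leaves of a
complete $B$-ary tree of height $h$, and label each node with the sum
below it.  The tree has $N \leq L$ internal nodes.  Since the $W_i$ are
independent, we can generate them as follows.  The root draws its
children's labels, and every other internal node draws its children's
labels conditioned on its own.

Each draw has at most $L^{4B}$ outcomes.  We simulate it with a seed of
$v = \lceil (4B + 1) \log L \rceil$ bits, allotting
$\lceil (1 - 1/L) 2^v p \rceil$ seeds to an outcome of probability $p$.
This uses at most $2^v$ seeds, and we give the rest to any outcome of
positive probability.  Uniform seeds now produce each $W$ with at least
$(1 - 1/L)^N \geq 1/4$ times its original probability.

Let $A_P$ be the set of sequences of $N$ seeds for which
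$(1 - 1/L) W / |W|$ is faithful to $P$.  By Lemma~\ref{prior_lemma}, every
$A_P$ has density at least $2^{-I}$, for some $I = RL + O(\sqrt{L})$.  By
Sauer's lemma there are at most $(2^{vN} + 1)^{L + 1}$ such sets.  Also,
$N \leq 2^{v-3}$, $M \geq 2$ and
\[ v (1 + N / I) \log M = O(B \log^2 L) = O(w^{11/12} \log^2 w) = o(w)\ , \]
so Lemma~\ref{local_lemma} applies and gives $L^{O(1)}$ maps, which do not
depend on $P$.  We store the index of a map and an input that it sends
into $A_P$.  This takes $I + O(w) = RL + O(\sqrt{L})$ bits.  The $h$ seeds
on the path to the $i$th leaf determine $W_1 + \cdots + W_i$ and $|W|$, so
we can find both with $2h + O(1)$ probes.

Now let $P$ be a distribution on $n$ items.  Divide the items into
consecutive blocks of $L$, making each of the fewer than $L$ leftover
items a block by itself, with $W = (1)$.  Let $P_j$ be the probability of
the $j$th block and let $a_j = \lceil n^2 P_j \rceil$.  We store all the
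partial sums of the $a_j$, in $O(1)$ cells each.  For each full block we
store its conditional distribution as above, choosing it arbitrarily if
$P_j = 0$.  For an item $i$ in the $j$th block, whose vector is $W$, let
\[ q_i = \frac{a_j}{|a|} \cdot \frac{W_i}{|W|}
\geq P_j \left( 1 - \frac{1}{L} \right) \frac{W_i}{|W|}\ , \]
where the inequality holds because $|a| \leq n^2 + n$.

Then $Q$ is a probability distribution.  In every block, including the
single items, $(1 - 1/L) W / |W|$ is faithful to the conditional
distribution.  So $Q$ is faithful to $P$: this is immediate under (R), and
under (E) we have $D(P \| Q) \leq \sum_j P_j b = b$.

A cumulative query takes $2h + O(1)$ probes, so for $t \geq t_0$ we can
take $h = \Omega(t)$.  The space is
$Rn + O(n / \sqrt{L} + Lw) = Rn + O(n / w^{h/8})$.
\qed
\end{pf}

Theorems~\ref{lower_theorem} and~\ref{upper_theorem} give the tradeoff
stated in Section~\ref{introduction}.  We have not matched the lower bound
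for $t > (\log n)^{1/3}$.  If only individual probabilities are needed, as
in Gagie's original queries, then we can omit the tree.

\begin{thm}
\label{point_theorem}
Let $\log n \leq w = O(\log n)$.  Under either guarantee, some cell-probe
data structure stores a faithful distribution $Q$ in
$Rn + n / 2^{\Omega(\sqrt{\log n})}$ bits of space and, given $i$, returns
$q_i$ with $O(1)$ probes.
\end{thm}

\begin{pf}
We modify the previous proof.  Let
$L = 2^{\lfloor \gamma \sqrt{\log n} \rfloor}$ for a small constant
$\gamma > 0$.  Draw each $W_i$, which has at most $L^3$ outcomes, from its
own seed of $v = 4 \log L$ bits, and store $|W|$ explicitly for each
block.  Now $N = L$ and $v (1 + N / I) \log M = O(\gamma^2 \log n)$, so
Lemma~\ref{local_lemma} applies when $\gamma$ is small enough.  A query
reads $a_j$, $|a|$, $|W|$, the index of the map and the two cells that
determine $W_i$.  The space is again $Rn + O(n / \sqrt{L} + Lw)$.
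\qed
\end{pf}

By Theorem~\ref{lower_theorem}, any data structure that small needs
$\Omega(\sqrt{\log n} / \log \log n)$ probes for cumulative queries.

\begin{thebibliography}{99}

\bibitem{ATP22}
A. Adler, J. Tang and Y. Polyanskiy.
Efficient representation of large-alphabet probability distributions.
arXiv:2205.03752, 2022.

\bibitem{CC13}
P. Clifford and I. Cosma.
A simple sketching algorithm for entropy estimation over streaming data.
In \emph{Proc.\ AISTATS}, 2013.

\bibitem{CLMQZ26}
S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy.
Ratio covers of convex sets and optimal mixture density estimation.
arXiv:2602.16142, 2026.

\bibitem{CGHJK96}
R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey and D. E. Knuth.
On the Lambert $W$ function.
\emph{Advances in Computational Mathematics}, 5:329--359, 1996.

\bibitem{DW19}
M. Dietzfelbinger and S. Walzer.
Constant-time retrieval with $O(\log m)$ extra bits.
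In \emph{Proc.\ STACS}, 2019.

\bibitem{Gag06}
T. Gagie.
Compressing probability distributions.
\emph{Information Processing Letters}, 97:133--137, 2006.
arXiv:cs/0506016.

\bibitem{GGIKMS02}
A. C. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan and
M. J. Strauss.
Fast, small-space algorithms for approximate histogram maintenance.
In \emph{Proc.\ STOC}, 2002.

\bibitem{Lan44}
L. D. Landau.
On the energy loss of fast particles by ionization.
\emph{Journal of Physics (USSR)}, 8:201--205, 1944.

\bibitem{MHMP13}
A. Makhdoumi, S.-L. Huang, M. M\'edard and Y. Polyanskiy.
On locally decodable source coding.
arXiv:1308.5239, 2013.

\bibitem{MW06}
E. Martinian and M. J. Wainwright.
Low density codes achieve the rate-distortion bound.
In \emph{Proc.\ Data Compression Conference}, 2006.

\bibitem{Pat08}
M. P\u{a}tra\c{s}cu.
Succincter.
In \emph{Proc.\ FOCS}, 2008.

\bibitem{PV10}
M. P\u{a}tra\c{s}cu and E. Viola.
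Cell-probe lower bounds for succinct partial sums.
In \emph{Proc.\ SODA}, 2010.
See also arXiv:0906.1370 and arXiv:0907.1103.

\bibitem{Sau72}
N. Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{Tan22}
J. Tang.
\emph{Divergence Covering}.
PhD thesis, Massachusetts Institute of Technology, 2022.

\bibitem{WO05}
T. Weissman and E. Ordentlich.
The empirical distribution of rate-constrained source codes.
\emph{IEEE Transactions on Information Theory}, 51:3718--3733, 2005.

\bibitem{YB14}
X. Yang and A. R. Barron.
Large alphabet compression and predictive distributions through
Poissonization and tilting.
arXiv:1401.3760, 2014.

\bibitem{Yu19}
H. Yu.
Optimal succinct rank data structure via approximate nonnegative tensor
decomposition.
In \emph{Proc.\ STOC}, 2019.

\end{thebibliography}

\end{document}
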